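# Plug-in segmentation with pure pixels: the minimax risk for every pair of class distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girard bounded the excess risk of plug-in segmentation of a $d$-dimensional image with $N$ pixels by a multiple of $(\log N/N)^{1/d}$, assuming that no pixel is nearly pure. We determine how far this bound can be improved as a function of the two class distributions, with pure pixels allowed. We prove a lower bound for every pair of distributions and every $N$, expressed by a truncated Chernoff integral of order $1/d$. A procedure of cost $O(N\log N)$ attains it up to constants independent of the distributions. This holds for pure images in every dimension $d\ge2$, for arbitrary mixture weights when $d\ge3$, and for arbitrary weights and separated Gaussian classes when $d=2$. In the plane, the integral is the Bhattacharyya coefficient, which can be exponentially larger than the Bayes error.

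## 1. Introduction

An image is a $d$-dimensional grid of $N=D^J$ pixels, where $D=2^d$, $d\ge2$ and $J\ge1$. Pixel $i$ carries a label $Y_i\in\{0,1\}$ and an observation $X_i$ in an arbitrary measurable space. The pairs $(X_i,Y_i)$ are independent, and the weights $\pi_i=\mathbb P(Y_i=1)$ are unknown. Given $Y_i=a$, the observation has law $P_a$, with density $p_a$. We assume $P_0\ne P_1$ and omit the dominating measure from integrals.

A procedure $g$, possibly randomized, guesses all the labels from $X$. Its excess risk is its expected proportion of errors minus that of the best rule that knows $\pi$:
$$
\mathcal S(g,\pi)=\frac1N\sum_i\mathbb E\int \ell_{\pi_i}\big(g_i(x,X_{-i}),x\big),\tag{1}
$$
where
$$
\ell_u(1,\cdot)=\big((1-u)p_0-up_1\big)_+,\qquad \ell_u(0,\cdot)=\big(up_1-(1-u)p_0\big)_+ .
$$
The image is *pure* if every $\pi_i$ is 0 or 1. Then $\mathcal S$ is simply the expected proportion of errors.

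**The question.** Building on the mixlets of Kolaczyk, Ju and Gopal [9], Girard [6, Corollary 1] states the bound $\mathcal S\lesssim(\log N/N)^{1/d}$ for piecewise constant weights. His Assumption 4 keeps the weights away from 0 and 1, and he leaves its removal open. The bound also does not record any gain when the classes become easy to distinguish, as they may with thousands of spectral bands. We show that these two issues are linked: the gain depends on whether pure pixels are allowed.

**The rate obtained.** Write
$$
L=\frac{p_1}{p_0},\qquad \rho=\max(L,1/L),\qquad h^2=\int(\sqrt{p_0}-\sqrt{p_1})^2 .
$$
Over pure images with the boundary regularity of [6], the minimax risk is of order
$$
\min\Big\{1,\ (Nh^2)^{-1/d}\int\min(p_0,p_1)\,\min(\rho,N)^{1/d}\Big\}.\tag{2}
$$
The constants do not depend on $P_0$ and $P_1$, which may therefore vary with $N$. For $d\ge3$, the same formula holds when all weights in $[0,1]$ are allowed. For $d=2$, the integral increases to $\int\sqrt{p_0p_1}$ as $N\to\infty$.

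**Earlier work.** Rates in $N$ for boundary estimation are classical [10]. For box-counting boundaries, Scott and Nowak [12] and Willett and Nowak [14] obtain $N^{-1/d}$ up to logarithms. Kim and Ohn [8] recently obtained near-minimax boundary rates with unknown intensity distributions. These results do not identify the risk as a function of the two distributions.

Sharp dependence on the distributions is known in some problems without spatial structure. Butucea, Ndaoud, Stepanova and Tsybakov [3] find the minimax Hamming risk for sparse vectors. Our lower bound uses their idea of an unbalanced test at one coordinate, simultaneously at all spatial scales. Zhang and Zhou [15] show that the Rényi divergence of order $1/2$ gives the error exponent in block models. Here the order comes from the geometry of the boundary. To our knowledge, (2) is new even for Gaussian classes.

**Plan.** Section 2 gives the algorithm and the main theorems. Section 3 treats more than two classes, and Section 4 gives consequences for hyperspectral images. The proofs are in Section 6.

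## 2. Algorithm and main results

### 2.1. Regular images

A dyadic cube of *level* $k\in\{0,\dots,J\}$ has $D^k$ pixels. Fix $0<\alpha<1$ and $\beta\ge1$.

**Definition 1.** A map on the pixels is *regular* if, for every $k$, it is non-constant on at most $\beta(N/D^k)^{1-\alpha}$ cubes of level $k$.

This describes a boundary of box dimension $d(1-\alpha)$. The class of [6, Assumption 6] corresponds to $\alpha=1/d$: its members are regular, and the images in our lower bound belong to it, with covering constant $2d$.

For $0\le\delta\le1/4$, let $\Pi_\delta$ be the set of regular maps with values in $[\delta,1-\delta]$. Let $\Pi^{\rm pure}\subset\Pi_0$ consist of the pure ones, and put
$$\mathcal R(\Pi)=\inf_g\sup_{\pi\in\Pi}\mathcal S(g,\pi).$$
Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $d,\alpha,\beta$. We use $1/0=\infty$.

### 2.2. The algorithm

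To label a pixel with likelihood ratio about $t$, one must compare its weight with roughly $1/t$. We therefore estimate the weights separately for each dyadic value of $t$, at a spatial resolution suited to that comparison.

**The fitting step.** The input is an array $(W_i)$ and a number $b\ge1$. If $b\ge N$, return $\hat f\equiv1$. Otherwise, let $k_0$ be the least integer with $D^{k_0}\ge b$.

For $0\le j\le J-k_0$, consider all partitions into dyadic cubes of level at least $k_0+j$. A cell of level $k_0+r$ carries a value in $\{0,D^{-r},2D^{-r},\dots,1\}$. Among the resulting maps $u$, let $\hat u^j$ minimize
$$
\frac1{16b}\sum_i(u_i-W_i)^2+\operatorname{pen}(u),\qquad
\operatorname{pen}(u)=\sum_{\text{cells}}\log\big(4(D^r+1)\big).\tag{3}
$$
Put $\eta_j=D^{-j/2}/20$. Return $\hat f_i=\hat u_i^j$ for the largest $j$ such that
$$|\hat u_i^r-\hat u_i^{r-1}|\le2\eta_{r-1}\quad\text{for all }1\le r\le j.$$
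Criterion (3) is complexity regularization in the sense of [1, 2]. The final choice follows Lepski [11].

**The procedure $\hat g$.** For $t\ge1$, define
$$
\psi_t=\frac{p_1-p_0}{p_1+tp_0},\qquad
\chi(t)=P_1\psi_t-P_0\psi_t=\int\frac{(p_1-p_0)^2}{p_1+tp_0}.
$$

1. Draw independent fair coins $\xi_i\in\{0,1\}$.
2. For each $t=1,2,4,\dots$ up to $\min(N,1/\delta)$, obtain $\hat f^{(t)}$ by applying the fitting step to
$$
W_i=\frac{\xi_i\,t\,(\psi_t(X_i)-P_0\psi_t)}{\chi(t)},\qquad b=b_t=\frac{3t}{\chi(t)}.\tag{4}
$$
3. Consider a pixel with $\xi_i=0$ and $L(X_i)\ge1$. If $L(X_i)>\min(N,1/\delta)$, label it 1. Otherwise, take the $t$ with $t\le L(X_i)<2t$, and label it 1 exactly when
$$\hat f^{(t)}_i>v(X_i):=\frac{t}{2(1+L(X_i))}.$$
4. Treat the remaining pixels symmetrically. Exchange the classes when $L(X_i)<1$, and replace $\xi$ by $1-\xi$ when $\xi_i=1$.

The procedure uses neither $\alpha$ nor $\beta$. Criterion (3) is minimized by bottom-up pruning [5]. Given the likelihood ratios and the numbers $P_a\psi_t$, the total cost is $O(N\log N)$.

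### 2.3. The bounds

Define
$$
I(V)=\int_{\rho\le V}\min(p_0,p_1)\min(\rho,N)^\alpha,\qquad
\Psi(V)=\min\{1,(Nh^2)^{-\alpha}I(V)\}.
$$

**Theorem 1 (lower bound).** For all $P_0,P_1$, all $N$, all $0\le\delta\le1/4$ and every procedure $g$, there is a regular $\pi$ with values in $\{\delta,1-\delta\}$ such that
$$\mathcal S(g,\pi)\ge c\,\Psi\big(1/(2\delta)\big).$$

**Theorem 2 (upper bound).** For $\pi\in\Pi_\delta$, we have
$$\mathcal S(\hat g,\pi)\le C\,\Psi(1/\delta)$$
in each of the following cases:

- (i) $\alpha<1/2$;
- (ii) $\pi$ is pure;
- (iii) $P_0$ and $P_1$ are Gaussian with a common covariance, and their means are at Mahalanobis distance $\Delta\ge1$.

Taking $\delta=0$ gives (2).

**Corollary 1.** For every pair $P_0,P_1$ and every $N$, we have $\mathcal R(\Pi^{\rm pure})\asymp\Psi(\infty)$. If $\alpha<1/2$, then also $\mathcal R(\Pi_0)\asymp\Psi(\infty)$.

Three comments are in order.

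- Theorem 1 allows $g$ to know $P_0$ and $P_1$. It therefore applies whatever the size of a learning set.
- The Bayes error does not determine the risk. Suppose each label is observed after being flipped with probability $\varepsilon\in[1/N,1/4]$. Then $\mathcal R(\Pi^{\rm pure})\asymp N^{-\alpha}\varepsilon^{1-\alpha}$. If it is instead erased with probability $2\varepsilon$, the Bayes error for equal priors is the same, but the risk is of order $N^{-\alpha}\varepsilon$.
- Assumption 4 of [6] hides this effect, because $I(1/\delta)\le\delta^{-\alpha}\int\min(p_0,p_1)$.

## 3. Handling more than two classes

The applications in [6] have several classes, while its theory has two. For pure images, the worst pair determines the risk.

Let $\mathcal R_K$ be the minimax expected proportion of errors over regular label maps with values in $\{1,\dots,K\}$. Write $I_{aa'}$ for $I(\infty)$ computed with $P_a$ and $P_{a'}$.

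**Theorem 3.** If $\int|p_a-p_{a'}|\ge\tau>0$ for all $a\ne a'$, then
$$
cN^{-\alpha}\max_{a<a'}I_{aa'}\le\mathcal R_K\le C\tau^{-2}N^{-\alpha}\sum_{a<a'}I_{aa'} .
$$

## 4. Application to hyperspectral images

### 4.1. Gaussian classes

**Corollary 2.** Let $\alpha=1/d$, and let the classes be as in Theorem 2(iii). Uniformly in $\Delta\ge1$, $N$ and $0\le\delta\le1/4$,
$$
\mathcal R(\Pi_\delta)\asymp N^{-1/d}\,\frac{e^{-\Delta^2/8}}{\Delta}\times
\begin{cases}\min\{\Delta,\log N,\log(1/\delta)\},&d=2,\\ 1,&d\ge3.\end{cases}
$$
The formula with $\delta=0$ also holds for $\Pi^{\rm pure}$.

For Gaussian classes, allowing pure pixels thus costs a constant factor when $d\ge3$, and a factor $\min(\Delta,\log N)$ in the plane. For pure planar images with $N\to\infty$, the minimax expected *number* of errors tends to zero if and only if $\Delta^2-4\log N\to+\infty$.

### 4.2. Many independent spectral bands

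Suppose that $P_a=Q_a^{\otimes B}$, where $Q_0\ne Q_1$ are fixed equivalent laws. Put
$$E(s)=-\log\int q_0^{1-s}q_1^s.$$

**Corollary 3.** Let $\alpha=1/d$. The lower and upper limits of $N^{1/d}\mathcal R(\Pi^{\rm pure})$ as $N\to\infty$ both have the form
$$
\exp\Big(-B\max_{1/d\le s\le1-1/d}E(s)+o(B)\Big),\qquad B\to\infty .
$$

For classification of a single spectrum, the exponent is Chernoff's $\max_{0\le s\le1}E(s)$ [4]. By Theorem 2, segmentation achieves at least that exponent when $d\ge3$ and $\delta>0$ is fixed. Removing Assumption 4 therefore costs a factor exponential in $B$ whenever the maximizer of $E$ lies outside $[1/d,1-1/d]$. This happens for $Q_0=\mathcal N(0,1)$ and $Q_1=\mathcal N(0,\sigma^2)$ with $\sigma$ large, since the maximizer
$$(1-\sigma^{-2})^{-1}-1/\log\sigma^2$$
tends to 1.

In the plane, the exponent is the Bhattacharyya distance $E(1/2)$. This distance is traditionally used in feature selection as a convenient substitute for the error probability [7]. For pure planar images it is the exact minimax exponent.

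## 5. Conclusion

Formula (2) gives the minimax risk for pure images, uniformly in the two class distributions. It also gives the minimax excess risk for arbitrary weights when $d\ge3$.

The upper bounds take the class distributions as known, as does Corollary 1 of [6]. For $d=2$ with both arbitrary weights and arbitrary distributions, we do not claim a sharp result. There, the proof below matches Theorem 1 with $\delta=0$ up to a factor $\log^2N$.

## 6. Proofs

### 6.1. Proof of Theorem 1

Exchanging the classes if necessary, assume that
$$\Omega=\{1\le L\le1/(2\delta)\}$$
carries at least half of $I(1/(2\delta))$. Put
$$e(t)=\int_\Omega p_0\min(t,L),\qquad x_k=(N/D^k)^{1-\alpha}.$$

**Step 1: hiding one pixel in a cube.** Take a family of disjoint dyadic cubes, called hiding cubes. Start with the weight $\delta$ everywhere. Independently in each hiding cube, do nothing with probability $1/2$. Otherwise, give the weight $1-\delta$ to one uniformly chosen pixel.

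Fix a pixel $i$ in a hiding cube of $t$ pixels. The cube is unchanged with probability $1/2$, and $i$ is chosen with probability $1/(2t)$. In these two cases $X_{-i}$ has the same law. The average of the $i$th summand in (1) is therefore at least
$$
\frac12\int\min\big\{\ell_\delta(1,x),\ t^{-1}\ell_{1-\delta}(0,x)\big\}.
$$
On $\Omega$, we have $\ell_\delta(1,\cdot)\ge p_0/4$ and $\ell_{1-\delta}(0,\cdot)\ge p_1/2$. Summing over $i$, the cube contributes at least $e(t)/8$ to the average of $N\mathcal S$.

**Step 2: using all scales at once.** Let
$$n_k=\lceil x_k/2\rceil,\qquad w_k=\lfloor\gamma x_k\rfloor,\qquad
\gamma=\min\Big\{\frac{D^\alpha-1}{2},\frac{1-D^{\alpha-1}}4\Big\}.$$
We construct families $\mathcal B_k$ of $n_k$ cubes of level $k$. The family $\mathcal B_J$ consists of the whole image. Given $\mathcal B_{k+1}$, choose $n_k$ of its children to form $\mathcal B_k$, and choose $w_k$ other children as hiding cubes. This is possible because the integer $Dn_{k+1}-n_k$ exceeds $(D^\alpha-1)x_k/2-1$.

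The hiding cubes are disjoint. A cube of level $k$ containing a chosen pixel either belongs to $\mathcal B_k$ or lies in a hiding cube of level at least $k$. Each hiding cube has at most one chosen pixel. The number of such cubes is thus at most
$$
n_k+\sum_{j\ge k}w_j\le\lceil x_k/2\rceil+\lfloor x_k/4\rfloor\le x_k .
$$
Every image produced is regular. This is also true if the whole image is used as the only hiding cube.

Let $S$ be the supremum of $\mathcal S(g,\pi)$ over regular maps with values in $\{\delta,1-\delta\}$. Applying Step 1 to the two constructions gives
$$8NS\ge\max\Big\{\sum_kw_ke(D^k),\ e(N)\Big\}.$$
If $\gamma x_k\ge1$, then $w_k\ge\gamma x_k/2$. The remaining $x_k$ have a bounded sum, and $e$ is nondecreasing. Hence
$$
NS\ge c\int_\Omega p_0\sum_kx_k\min(D^k,L).
$$
At each point of $\Omega$, keep only the $k$ with $D^k\le\min(L,N)<D^{k+1}$. This yields
$$S\ge cN^{-\alpha}I(1/(2\delta)),$$
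which proves the theorem when $h\ge1/10$.

**Step 3: close classes.** For $h<1/10$ we use Assouad's argument; see [13, Chapter 2]. Let $k\le J$ be the largest level with $D^kh^2\le1$. Give each cube of $\mathcal B_k$ the constant weight $\delta$ or $1-\delta$, independently and with equal probabilities. Give the weight $\delta$ to all other pixels. These images are regular.

Fix a pixel $i$ in one of these cubes, and fix the choices in the others. By convexity of the squared Hellinger distance, the two laws of $X_{-i}$ have affinity at least $(1-h^2/2)^{D^k}\ge1/2$. The inequality $\int\min(q,q')\ge\frac12(\int\sqrt{qq'})^2$ shows that their overlap is at least $1/8$. Moreover,
$$
\int\min\{\ell_\delta(1,\cdot),\ell_{1-\delta}(0,\cdot)\}
\ge\int\Big(\frac{p_0+p_1}4-\frac{|p_0-p_1|}2\Big)\ge\frac12-h .
$$
Each of these $n_kD^k$ pixels therefore contributes at least $1/40$ to the average of $N\mathcal S$. It follows that
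$$S\ge c(D^k/N)^\alpha\ge c\min\{1,(Nh^2)^{-\alpha}\}.$$
Since $I(V)\le\int\max(p_0,p_1)\le2$, the theorem follows. ∎

### 6.2. An oracle inequality for the fitting step

**Lemma 1.** Let the $W_i$ be independent, with means $\lambda_i\ge0$ forming a regular map. Suppose that
$$|W_i-\lambda_i|\le b,\qquad \operatorname{Var}W_i\le b(1+\lambda_i).$$
Put $f_i=\min(\lambda_i,1)$. If $q\in\{1,2\}$ and $q>2\alpha$, then
$$
\frac1N\,\mathbb E\sum_i\Big(|\hat f_i-f_i|^q+\lambda_i\mathbf 1\{\lambda_i>1,\ \hat f_i\le\tfrac12\}\Big)
\le C\min(1,b/N)^\alpha .
$$

The second term controls missed pure pixels, at which $\lambda_i$ can be very large.

*Proof.* The case $b\ge N$ is immediate. Assume $b<N$ and put $A=N(b/N)^\alpha$. Note that $b\le D^{k_0}\le Db$.

**Step 1: one resolution.** Fix $j$. Let $\bar\lambda$ be obtained by averaging $\lambda$ over each cube of level $k_0+j$, and let $\bar f=\min(\bar\lambda,1)$. For every candidate $u$ in (3),
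$$\sum_i\big[(u_i-W_i)^2-(\bar f_i-W_i)^2\big]=\mathcal E(u)-Z(u),$$
where
$$
\mathcal E(u)=\sum_i\big[(u_i-\bar f_i)^2+2(1-u_i)(\bar\lambda_i-1)_+\big],\qquad
Z(u)=2\sum_i(u_i-\bar f_i)(W_i-\lambda_i).
$$
Since $u-\bar f$ is constant on the averaging cubes,
$$\sum_i(u_i-\bar f_i)^2(1+\lambda_i)=\sum_i(u_i-\bar f_i)^2(1+\bar\lambda_i)\le2\mathcal E(u).$$
Let $\theta=1/(16b)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$\log\mathbb Ee^{\theta Z(u)}\le8\theta^2b\,\mathcal E(u)=\theta\mathcal E(u)/2 .$$
A partition with $m$ cells has a prefix code of at most $2m$ bits, one for each node of its tree. Thus $\sum_ue^{-\operatorname{pen}(u)}\le1$, and Jensen's inequality gives
$$\mathbb E\max_u\big[\theta Z(u)-\theta\mathcal E(u)/2-\operatorname{pen}(u)\big]\le0 .$$
By the definition of $\hat u^j$, every fixed candidate $u$ therefore satisfies
$$\mathbb E\,\mathcal E(\hat u^j)\le2\mathcal E(u)+32b\operatorname{pen}(u).$$

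Choose the partition that splits exactly those cubes of level greater than $k_0+j$ on which $\lambda$ is non-constant. Then $\bar f$ is constant on each cell; round it to the nearest allowed value. There are at most $D\beta(N/D^{k_0+r})^{1-\alpha}$ cells of level $k_0+r$. Each contributes at most $C(1+r)$ to the penalty. Each contributes at most $Db$ to $\mathcal E$, because the value 1 is represented exactly. Summing over $r\ge j$ gives
$$
\mathbb E\,\mathcal E(\hat u^j)\le C(1+j)D^{-j(1-\alpha)}A.\tag{5}
$$
The cubes of level $k_0+j$ on which $\lambda$ is non-constant contain at most $CD^{j\alpha}A$ pixels. Elsewhere $\bar f=f$. Consequently,
$$
\mathbb E\,\#\{i:|\hat u_i^j-f_i|>\eta_j\}\le C(1+j)D^{j\alpha}A.\tag{6}
$$

**Step 2: combining resolutions.** At pixel $i$, let $j$ be the first index with $|\hat u_i^j-f_i|>\eta_j$. If $j\ge1$, the selected index is at least $j-1$. Since $\eta_{r+1}\le\eta_r/2$, we then have $|\hat f_i-f_i|\le5\eta_{j-1}$. If $j=0$, the error is at most 1. If there is no such index, it is at most $\eta_{J-k_0}$. By (6),
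$$
\mathbb E\sum_i|\hat f_i-f_i|^q\le CA\sum_{j=0}^{J-k_0}(1+j)D^{j(\alpha-q/2)}+N(D^{k_0}/N)^{q/2}\le CA .
$$
When $q=2\alpha$, the same calculation loses a factor $\log^2N$, as mentioned in Section 5.

**Step 3: large means.** We always have $|\hat f_i-\hat u_i^0|\le4\eta_0=1/5$. Hence $\hat f_i\le1/2$ implies $\hat u_i^0\le3/4$.

Use the notation of Step 1 with $j=0$. Consider a cube $Q$ of level $k_0$ on which $\hat u^0\le3/4$ and which contains a pixel with $\lambda_i>1$.

- If $\bar\lambda\ge1$ on $Q$, then $Q$ contributes at least $|Q|\bar\lambda/16=\sum_{i\in Q}\lambda_i/16$ to $\mathcal E(\hat u^0)$.
- If $\bar\lambda<1$, then $\lambda$ is non-constant on $Q$, and $\sum_{i\in Q}\lambda_i\le|Q|$. Such cubes contain at most $CA$ pixels in total.

The second sum in the lemma is thus at most $16\mathcal E(\hat u^0)+CA$. Apply (5). ∎

### 6.3. An integral inequality

Let $G(t)=P_1(L\ge t)$.

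**Lemma 2.** For $4\le V\le\infty$,
$$\int_{4<L\le V}p_0\min\{L/G(L),N\}^\alpha\le C\,I(V).$$

*Proof.* Let $M$ be the maximum of 4 and a median of $L$ under $P_1$. If $4<L\le M$, then $G(L)\ge1/2$. On this set, and on $\{L\ge N\}$, the integrand is at most twice that of $I(V)$.

The remaining set is empty unless $M<\min(N,V)$. In that case its contribution is at most
$$
M^{\alpha-1}\int p_1G(L)^{-\alpha}\le\frac{M^{\alpha-1}}{1-\alpha},
$$
because $P_1(G(L)\le u)\le u$.

On the other hand, $P_1(L<1/4)\le1/4$, so $P_1(1/4\le L\le M)\ge1/4$. On this event $\rho\le M$ and
$$\min(p_0,p_1)\rho^\alpha\ge p_1M^{\alpha-1}.$$
Hence $I(V)\ge M^{\alpha-1}/4$. ∎

### 6.4. Proof of Theorem 2

**Step 1: Lemma 1 applies.** The variables (4) have means $\lambda_i=t\pi_i/2$. We have
$$-1/t\le\psi_t\le1,\qquad \chi(t)\le2,\qquad P_1\psi_t^2+tP_0\psi_t^2=\chi(t).$$
It follows that $|W_i-\lambda_i|\le b_t$ and
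$$
\mathbb EW_i^2\le\frac{t^2}{2\chi(t)}\Big(\pi_i+\frac1t\Big)+\frac{t^2\pi_i^2}2\le b_t(1+\lambda_i).
$$

**Step 2: one range of likelihood ratios.** By symmetry, it suffices to bound the part of (1) with $\xi_i=0$ and $L\ge1$. When $\xi_i=0$, the fitted maps do not depend on $X_i$. We may therefore integrate in $x$ with these maps fixed, and then discard the factor $\mathbf 1\{\xi_i=0\}$.

On $\{L>1/\delta\}$, the label 1 is optimal. On $\{N<L\le1/\delta\}$, its loss is at most $p_0$. It remains to consider the sets
$$A_t=\{t\le L<2t,\ L\le\min(N,1/\delta)\}.$$
On $A_t$ we have $1/6\le v\le1/2$. The optimal rule compares $\lambda_i$ with $v$. A wrong decision requires $v$ to lie between $\hat f_i$ and $\lambda_i$, and its loss is
$$p_0|\lambda_i/v-1|\le6p_0|\lambda_i-v|.$$

If $\lambda_i>1$, this is at most $6p_0\lambda_i\mathbf 1\{\hat f_i\le1/2\}$. If $\lambda_i\le1$, it is at most $6p_0|\hat f_i-f_i|$. In case (i), Lemma 1 with $q=1$ bounds the contribution of $A_t$ by
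$$
C\,P_0(A_t)\min(1,b_t/N)^\alpha.\tag{7}
$$

In case (ii), $\lambda_i$ is 0 or $t/2$, so $|\lambda_i-v|\ge1/6$. When $\lambda_i\le1$, the loss is then at most $36p_0|\hat f_i-f_i|^2$. Lemma 1 with $q=2$ gives (7) again.

In case (iii), $y=\log L$ has law $\mathcal N(-\Delta^2/2,\Delta^2)$ under $P_0$. Its density $\phi$ decreases on $[0,\infty)$. On $A_t$ we have $|dv/dy|\ge1/12$. Thus, when $\lambda_i\le1$, the set of wrong decisions has $P_0$-measure at most $12\phi(\log t)|\hat f_i-f_i|$. Lemma 1 with $q=2$ gives (7) with $\phi(\log t)$ in place of $P_0(A_t)$.

For $t\ge2$,
$$\phi(\log t)\le P_0(A_{t/2})/\log2,\qquad b_t\le4b_{t/2}.$$
For $t=1$, the condition $\Delta\ge1$ gives $\phi(0)\le2\phi(\log2)\le3P_0(A_1)$. The sum over $t$ therefore obeys the same bound as in the other two cases.

**Step 3: summation.** The function $t/\chi(t)$ is increasing. The total contribution is hence at most
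$$
CN^{-\alpha}\int_{1\le L\le1/\delta}p_0\min\{L/\chi(L),N\}^\alpha .
$$
For $1\le t\le4$, we have $\chi(t)\ge\chi(1)/4\ge h^2/4$. For $t>4$, restricting the integral defining $\chi(t)$ to $\{L\ge t\}$ gives $\chi(t)\ge G(t)/8$. Lemma 2 and $h^2\le2$ now bound the display by $C(Nh^2)^{-\alpha}I(1/\delta)$. Finally, $\mathcal S\le1$. ∎

### 6.5. Proof of Theorem 3

The lower bound follows from Theorem 1 by restricting to images with two labels.

For the upper bound, we compare every pair of classes at each pixel. We output the class that wins all its comparisons, if there is one. An error implies that the true class lost a comparison.

Fix a pair and call its members 0 and 1. Split the pixels with the coins $\xi_i$ as before. By symmetry, it suffices to define the comparison when $\xi_i=0$ and $L(X_i)\ge1$. We count errors only at pixels of class 0 or 1.

If $L(X_i)>N$, class 1 wins. This costs at most $P_0(L>N)$. Otherwise there are two cases.

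*The range $1\le L<8$.* Apply the fitting step to
$$W_j=2\xi_j\mathbf 1\{L(X_j)\ge1\},\qquad b=2.$$
Lemma 1 applies whichever classes are present. The means for classes 0 and 1 differ by at least $\tau/2$. The class whose mean is nearer to $\hat f_i$ wins. An error requires $|\hat f_i-f_i|\ge\tau/4$, so this range costs at most
$$C\tau^{-2}N^{-\alpha}P_0(1\le L<8).$$

*The range $t\le L<2t$, with $t\ge8$ dyadic.* If $G(t)=0$, this range is null under both classes. Otherwise, apply the fitting step to
$$W_j=b\,\xi_j\mathbf 1\{L(X_j)\ge t\},\qquad b=\frac{t}{4G(t)}.$$
Since $0\le W_j\le b$, Lemma 1 again applies whichever classes are present. The mean is $t/8\ge1$ for class 1, and at most $1/8$ for class 0. Let class 1 win exactly when $\hat f_i>1/2$.

The $P_1$-probability of this range is at most $2t$ times its $P_0$-probability. Lemma 1 with $q=2$ therefore bounds its cost by
$$C\,P_0(t\le L<2t)\min\{1,t/(NG(t))\}^\alpha .$$
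Sum over $t$ using Lemma 2, and then sum over the pairs. ∎

### 6.6. Proofs of Corollaries 2 and 3

For Corollary 2, we have $h\asymp1$ and
$$
I(V)=\sqrt{\frac2\pi}\,\frac{e^{-\Delta^2/8}}{\Delta}
\int_0^{\log V}\exp\Big(\frac{\min(y,\log N)}d-\frac y2-\frac{y^2}{2\Delta^2}\Big)\,dy .
$$
For $V\ge2$, the integral is of order 1 when $d\ge3$. When $d=2$, it is of order $\min(\Delta,\log N,\log V)$. Apply Theorems 1 and 2.

For Corollary 3, $h$ is bounded below uniformly in $B$. With $\alpha=1/d$, monotone convergence gives
$$
\lim_{N\to\infty}I(\infty)=\int\min_{\alpha\le s\le1-\alpha}p_0^{1-s}p_1^s .
$$
Let $s$ maximize $E$ on $[\alpha,1-\alpha]$, and let $\mathbb E_s$ denote expectation under the product law proportional to $p_0^{1-s}p_1^s$. With $y=\log L$, the last integral equals
$$
e^{-BE(s)}\,\mathbb E_s\exp\big(-(s-\alpha)y_+-(1-\alpha-s)y_-\big).
$$
Under this law, $y/B\to-E'(s)$ in probability. If the limit is positive, then $s=\alpha$. If it is negative, then $s=1-\alpha$. In every case, the exponent inside the expectation is nonpositive and is $o(B)$ in probability. The expectation is therefore $e^{o(B)}$, and Corollary 1 completes the proof. ∎
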